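# On the size of minimal LFT models of functionally affine LPV systems with rational dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Linear Parameter-Varying (LPV) systems whose matrices are affine in $L$ fixed rational functions without poles on the scheduling box. In discrete and continuous time, we transform them into Linear Fractional Transformation (LFT) models whose uncertainty block is linear in the scheduling variables. Input-output equivalence is preserved, and a minimal system yields an LFT of least dimension among all well-posed LFTs with the same response to inputs and scheduling signals. The main result concerns the size of its uncertainty block. Let $\delta$ be the sum of the McMillan degrees of the system matrix in the individual variables. The size is $\delta+o(\delta)$ if $L=1$ or if a separation condition holds, and it lies between $\delta$ and $L^2\delta+o(\delta)$ in general. For almost every scalar multi-affine nonlinearity, entering through a matrix of large enough rank, this improves on the transformation of Petreczky, Alkhoury and Mercère by a factor exponential in the number of scheduling variables.

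## I. Introduction

Controllers for LPV plants are often designed on an LFT model, in which each scheduling variable $p_i$ enters a feedback loop as a block $p_iI_{r_i}$. Petreczky, Alkhoury and Mercère [1] construct such a model for functionally affine LPV (FALPV) systems, whose matrices are affine in a known function $\psi(p)$. They assume that time is discrete and that $\psi$ is *recognizable*, i.e., has a stable LFT realization. Their transformation preserves trajectories, input-output equivalence and minimality. Minimality is meant there in a formal sense: the LFT is compared only with LFTs which agree with it when the $p_i$ are replaced by non-commuting indeterminates.

We strengthen this theorem in three ways.

- We allow every rational $\psi$ without poles on the scheduling box, which is the largest possible class. We also cover continuous time, as conjectured in [1].
- Our LFT is minimal among all well-posed LFTs with the same response to inputs and scheduling signals.
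- We determine the size of this LFT for fixed $\psi$ and large systems. For scalar $\psi$, and more generally under a separation condition, the lower bound given by the McMillan degrees is attained up to lower-order terms. For $\psi$ with $L$ components it is attained up to a factor $L^2$ and lower-order terms.

The first two points follow from a suitable choice of coordinates and realizations. The third is the main contribution. It rests on the following fact: for a rational function $f$ without poles on the box, the matrix $fI_\rho$ has a realization in which each $p_i$ is repeated $(1+o(1))\rho\deg_{p_i}f$ times as $\rho\to\infty$.

**Motivation.** The numbers $r_i$ fix the size of the multipliers used in analysis and synthesis. In [1], a realization of $\psi$ is copied by a Kronecker product and then reduced. For a typical multi-affine $\psi$ in $k$ variables, each copy costs at least $2^{k/2}-1$ channels. We show that the cost per copy tends to $k$ when many copies are realized together. Formal minimization cannot detect this saving.

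**Related work.** The affine case was treated in [2] and extended in [1]. We use the realization theory of affine LPV systems [3] and of LFTs [4], [5]. Symbolic methods for lowering the order of an LFT are described in [6].

For commuting variables, the partial degrees are a classical lower bound on the order of a realization, and in general they are not attained [7]–[9]. They are attained, over $\mathbb C$, for square rational inner functions of two variables, by a theorem of Kummert (see [10]). To our knowledge, it was not known that they are attained asymptotically by many copies of an arbitrary scalar function.

Three ideas come from other fields. Roots of polynomials in generalized Clifford algebras were used by Childs [11] and by Backelin and Herzog [12]. Applied directly, they bound the repetitions of each variable per copy by the *total* degree. To reach the partial degrees we also take roots of the variables, which imitates in characteristic zero the Frobenius construction of lim Ulrich sequences [13]. Finally, Potechin [14] showed that many copies of any Boolean function have a branching program of linear size per copy. Lemma 1 below is an analogue for LFTs with the sharp constant.

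## II. Definitions and problem formulation

**Notation.** The scheduling set is $\mathbb P=[-1,1]^k$. A real rational function is *regular* if it equals $a/b$, where $a,b$ are coprime polynomials and $b$ has no zero in $\mathbb P$. Its degree $\deg_i(a/b)$ is the larger of the degrees of $a$ and $b$ in $p_i$. A matrix function is regular if its entries are. For $r=(r_1,\dots,r_k)$ we write $|r|=\sum_i r_i$ and $\Delta_p=\mathrm{diag}[p_1I_{r_1},\dots,p_kI_{r_k}]$. Blocks of size zero are allowed.

### A. FALPV models

Let $\psi:\mathbb P\to\mathbb R^L$, with $1,\psi_1,\dots,\psi_L$ linearly independent. An FALPV $\Sigma$ with respect to $\psi$ is a system

$$
\begin{bmatrix}\xi x\\ y\end{bmatrix}=S(p)\begin{bmatrix}x\\ u\end{bmatrix},\qquad
S=\begin{bmatrix}A&B\\ C&D\end{bmatrix}=S_0+\sum_{l=1}^L\psi_lS_l, \tag{1}
$$

with constant matrices $S_l$, state $x(t)\in\mathbb R^{n_x}$ and scheduling signal $p(t)\in\mathbb P$. The operator $\xi$ is the forward shift or the derivative. In continuous time, $u$ and $p$ are piecewise continuous and $x$ is absolutely continuous.

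The *input-output map* $Y_\Sigma$ sends $(u,p)$ to the output obtained from $x(0)=0$. Models with the same map are *input-output equivalent*. A model is *minimal* if no equivalent model has fewer states.

Let $\mathcal R$ be the smallest subspace which contains every $\operatorname{im}B(p)$ and is invariant under every $A(p)$. Let $\mathcal U$ be the largest subspace which lies in every $\ker C(p)$ and is invariant under every $A(p)$. The following facts hold in both time domains [3].

- **(F1)** Two models are input-output equivalent if and only if they have the same $D$ and the same products $C(p^s)A(p^{s-1})\cdots A(p^1)B(p^0)$ for all $s\ge1$ and $p^0,\dots,p^s\in\mathbb P$.
- **(F2)** $\Sigma$ is minimal if and only if $\mathcal R=\mathbb R^{n_x}$ and $\mathcal U=0$. The model induced on $\mathcal R/(\mathcal R\cap\mathcal U)$ is minimal and equivalent to $\Sigma$.
- **(F3)** Equivalent minimal models differ by a constant change of state coordinates.

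Here [3] is applied with $\psi(p)$ as scheduling variable. Two models with different functions $\psi$ are first written in a common basis of functions. In continuous time, piecewise constant scheduling signals already determine the products in (F1), as one sees by differentiating the impulse response with respect to the dwell times.

### B. Linear fractional representations

A *realization of size $r$* of a matrix function $S$ is a triple $(F,G,H)$ of real matrices such that, for all $p\in\mathbb P$, the matrix $I-F\Delta_p$ is invertible and

$$
S(p)=S(0)+H\Delta_p(I-F\Delta_p)^{-1}G. \tag{2}
$$

Sizes add under sums, direct sums and products of realized functions. Adding a constant matrix, or multiplying by one, does not change the size.

An *LFT* with $r_0$ states and scheduling blocks of size $r$ is a system

$$
\begin{bmatrix}\xi x\\ y\end{bmatrix}=M_0\begin{bmatrix}x\\ u\end{bmatrix}+Hw,\qquad
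z=G\begin{bmatrix}x\\ u\end{bmatrix}+Fw,\qquad w=\Delta_pz. \tag{3}
$$

Its dimension is $r_0+|r|$. It is *well-posed* if $I-F\Delta_p$ is invertible on $\mathbb P$. In that case, eliminating $z$ and $w$ gives an FALPV with regular system matrix (2), where $S(0)=M_0$. The input-output map of this FALPV is the *scheduled map* of the LFT.

Let $\left[\begin{smallmatrix}\mathsf A&\mathsf B\\ \mathsf C&\mathsf D\end{smallmatrix}\right]$ be the constant matrix in (3) which maps $((x,w),u)$ to $((\xi x,z),y)$. Take non-commuting indeterminates $\zeta_0,\dots,\zeta_k$ and put $\widehat\Delta=\mathrm{diag}[\zeta_0I_{r_0},\dots,\zeta_kI_{r_k}]$. The *formal input-output map* is the power series $\mathsf D+\mathsf C\widehat\Delta(I-\mathsf A\widehat\Delta)^{-1}\mathsf B$. LFTs with the same series are *formally equivalent*. An LFT is *formally minimal* if no formally equivalent LFT has smaller dimension. This is the notion of minimality used in [1].

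Call a subspace *graded* if it is a direct sum of subspaces of the blocks. An LFT is *reachable* if no proper graded $\mathsf A$-invariant subspace contains $\operatorname{im}\mathsf B$. It is *observable* if no nonzero graded $\mathsf A$-invariant subspace lies in $\ker\mathsf C$. The same terms apply to triples $(F,G,H)$. We use the following result of [4], [5].

- **(F4)** An LFT is formally minimal if and only if it is reachable and observable. Formally equivalent, formally minimal LFTs are related by a block diagonal similarity.

**Definition 1.** A well-posed LFT is *globally minimal* if no well-posed LFT with the same scheduled map has smaller dimension.

The problem is to transform minimal FALPVs into globally minimal LFTs, consistently with input-output equivalence, and to find the dimension of the result.

## III. From FALPV models to globally minimal LFTs

Let $\mathbb F_i$ be the algebraic closure of $\mathbb R(p_j:j\ne i)$. We view an $n\times m$ rational matrix $S$ as a function of $p_i$ over $\mathbb F_i$. For $\tau\in\mathbb F_i\cup\{\infty\}$, let $\mathcal O$ be the ring of functions in $\mathbb F_i(p_i)$ without a pole at $\tau$, and let $\pi$ generate its maximal ideal. Multiplication on both sides by matrices invertible over $\mathcal O$ brings $S$ to a diagonal form with nonzero entries $\pi^{-e_1},\pi^{-e_2},\dots$. Put

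$$
\delta_{i,\tau}(S)=\sum_h\max(e_h,0)=\operatorname{length}\frac{S\mathcal O^m+\mathcal O^n}{\mathcal O^n},\qquad
\delta_i(S)=\sum_\tau\delta_{i,\tau}(S). \tag{4}
$$

Thus $\delta_i(S)$ is the McMillan degree of $S$ in $p_i$. For scalar $f$, Gauss's lemma gives $\delta_i(f)=\deg_if$.

**Definition 2.** An FALPV (1) with regular $\psi$ is *separated* if at least one of the following holds.

- (a) For every $i$, no two components of $\psi$ have a common pole in $\mathbb F_i\cup\{\infty\}$.
- (b) $\operatorname{rank}[S_1\ \cdots\ S_L]=\operatorname{rank}[S_1^T\ \cdots\ S_L^T]=\sum_l\operatorname{rank}S_l$.

Every model with $L=1$ is separated. Condition (a) also holds if the denominators of the $\psi_l$ are pairwise coprime and no numerator exceeds its denominator in any partial degree.

The key tool is the following lemma.

**Lemma 1.** *Let $\bar d\ge1$ be an integer, $K=(\bar d+1)^k$ and $\gamma=1/(k+2K+1)$. There is a constant $c_0=c_0(k,\bar d)$ with the following property. If $f$ is regular and $d_i=\deg_if\le\bar d$ for all $i$, then for every $\rho\ge1$ the function $fI_\rho$ has a realization with*

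$$
r_i\le d_i\rho+c_0(d_i\rho)^{1-\gamma},\qquad i=1,\dots,k.
$$

In particular, every regular matrix function $S$ has a realization. For each such $S$, fix one realization $\mathfrak r(S)$ with least $|r|$.

Next we fix coordinates for minimal models. Let $A_\alpha,B_\alpha$ be the Taylor coefficients of $A,B$ at $0$. By (F2), the vectors $A_{\alpha_s}\cdots A_{\alpha_1}B_{\alpha_0}e_j$ span the state space, where the $e_j$ are the standard input vectors. Enumerate the tuples $(\alpha_s,\dots,\alpha_0,j)$ once and for all, and keep each vector which is not in the span of its predecessors. By (F3), the system matrix in the resulting basis depends only on the input-output map $Y$. We denote it by $S_Y$.

Now let $\Sigma$ be any FALPV with regular $\psi$. In coordinates $(x_1,x_2,x_3)$ adapted to $\mathcal R\cap\mathcal U\subseteq\mathcal R\subseteq\mathbb R^{n_x}$, its system matrix is

$$
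\begin{bmatrix}
A_{11}&A_{12}&A_{13}&B_1\\
0&A_{22}&A_{23}&B_2\\
0&0&A_{33}&0\\
0&C_2&C_3&D
\end{bmatrix},\qquad
\begin{bmatrix}A_{22}&B_2\\ C_2&D\end{bmatrix}=S_{Y_\Sigma}, \tag{5}
$$

where the last equality is arranged by the choice of $x_2$. Apply $\mathfrak r$ separately to three submatrices: $S_{Y_\Sigma}$, the first block row, and the rest of the third block column. Pad their input and output matrices with zeros, connect the three realizations in parallel, and return to the original state coordinates. This gives a realization of $S$, and hence a well-posed LFT (3), which we denote by $\mathcal N(\Sigma)$. If $\Sigma$ is minimal, only $\mathfrak r(S_{Y_\Sigma})$ is present.

**Theorem 1 (Main result).** *Let time be discrete or continuous, and let $\Sigma$ be an FALPV with respect to a regular $\psi$.*

1. *A tuple $(x,y,u,p)$ solves $\Sigma$ if and only if there are signals $z,w$ for which it solves $\mathcal N(\Sigma)$. These signals are unique.*
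2. *Let $\hat\Sigma$ be an FALPV with respect to any regular function. Then $\Sigma$ and $\hat\Sigma$ are input-output equivalent if and only if $\mathcal N(\Sigma)$ and $\mathcal N(\hat\Sigma)$ are formally equivalent.*
3. *$\Sigma$ is minimal $\iff$ $\mathcal N(\Sigma)$ is formally minimal $\iff$ $\mathcal N(\Sigma)$ is globally minimal.*
4. *There are $c>0$ and $\gamma\in(0,1)$, depending only on $\psi$, such that the following holds. Let $\Sigma$ be minimal and $\delta_i=\delta_i(S)$. Put $\kappa=1$ if $\Sigma$ is separated and $\kappa=L^2$ otherwise. Every well-posed LFT with scheduled map $Y_\Sigma$ has $r_0\ge n_x$ and $r_i\ge\delta_i$ for all $i$. One such LFT has $r_0=n_x$ and $r_i\le\kappa\delta_i+c\delta_i^{1-\gamma}$ for all $i$. Consequently,*

$$
\sum_{i=1}^k\delta_i\ \le\ \dim\mathcal N(\Sigma)-n_x\ \le\ \sum_{i=1}^k\big(\kappa\delta_i+c\,\delta_i^{1-\gamma}\big). \tag{6}
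$$

Recognizable functions are regular, so Parts 1–3 contain the three conclusions of [1, Theorem 1]. By (F4), equivalent minimal models still yield isomorphic LFTs, now even if they are written with different functions $\psi$. For $L=1$ and $\rho=\operatorname{rank}S_1$, formula (6) becomes

$$
\dim\mathcal N(\Sigma)=n_x+\rho\sum_{i=1}^k\deg_i\psi+O(\rho^{1-\gamma}). \tag{7}
$$

**Remark 1 (Regularity is necessary).** If the model $\xi x=u$, $y=x+\psi_l(p)u$ has the same input-output map as a well-posed LFT, then comparing the outputs at time $0$ shows that $\psi_l$ is an entry of (2). Hence $\psi_l$ is regular. The regular function $p/(1+4p^2)$ is not recognizable, since a stable realization has no pole in the complex unit disc.

**Remark 2 (Computation).** We claim no efficient algorithm for the exact optimum $\mathfrak r$. For fixed $\psi$, one can replace it by an explicit rule: factor each coefficient matrix with full rank, apply the construction of Lemma 1 to each $\psi_l$, and add the results. Parts 1 and 2 remain true for models with respect to this $\psi$, as their proofs do not use optimality. For separated minimal models, this rule attains the bounds on $r_i$ in Part 4. The constants are very large, so these bounds are asymptotic in nature. Our realizations are well-posed on $\mathbb P$, but we do not assert that they are stable in the sense of [1].

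**Example 1 (Rational dependence).** A saving can occur already for $\rho=2$. Let $\psi=(p_1+p_2)/(1-p_1p_2/4)$ and $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Then $\psi I_2$ has the realization

$$
F=\frac12\begin{bmatrix}0&J\\-J&0\end{bmatrix},\qquad G=H^T=\begin{bmatrix}I_2\\ I_2\end{bmatrix}
$$

of size $(2,2)$. Since $\|F\|<1$, $\psi$ is recognizable.

Suppose that $\psi$ itself had a realization of size $(1,1)$. The coefficients of $p_i$ and $p_i^2$ would give $H_iG_i=1$ and $F_{ii}=0$. For $s=H_1F_{12}G_2$ and $t=H_2F_{21}G_1$, the coefficients of $p_1p_2$ and $p_1^2p_2$ would then give $s+t=0$ and $st=1/4$. This is impossible over $\mathbb R$, an obstruction of the kind known from [7], [9].

Hence, for minimal $\Sigma$ and even $\rho$, the LFT $\mathcal N(\Sigma)$ has exactly $2\rho$ scheduling channels. By (11) below, the LFT of [1] has at least $3\rho$.

**Example 2 (Polynomial dependence).** Without separation, $\kappa$ must grow with $L$. Let $\psi$ list the $L=2^k-1$ nonconstant multi-affine monomials, and consider the minimal model $\xi x=u$, $y=\psi(p)\otimes x$. Here $\delta_i=n_x$ for each $i$. In any realization, $\operatorname{im}H$ contains the columns of all matrices $S(p)-S(0)$, so $|r|\ge Ln_x$. Thus $L^2$ in (6) cannot be replaced by a number below $L/\log_2(L+1)$.

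We finally compare $\mathcal N(\Sigma)$ with the LFT $\mathcal M(\Sigma)$ of [1].

**Theorem 2 (Comparison with existing work).** *Let $L=1$, and let $\psi$ be a multi-affine polynomial with $\psi(0)=0$ whose coefficient vector lies outside a certain null set of $\mathbb R^{2^k-1}$. Let $\Sigma$ be a minimal discrete-time FALPV and $\rho=\operatorname{rank}S_1$. Whichever realization of $\psi$ is used in [1],*

$$
\dim\mathcal M(\Sigma)-n_x\ge(2^{k/2}-1)\rho,\qquad\text{whereas}\qquad
\dim\mathcal N(\Sigma)-n_x=k\rho+O(\rho^{1-\gamma}).
$$

*Moreover, $\dim\mathcal N(\Sigma)-n_x\le8k^2\rho$ as soon as $\rho\ge(\mathrm e(k+1))^k$.*

## IV. Proofs

A *loop-free computation* is a finite sequence of steps, each of which multiplies a constant linear combination of the scalar inputs and earlier results by one variable $p_i$. Its outputs are constant linear combinations of the inputs and results. Such a computation is a realization in which $r_i$ is the number of multiplications by $p_i$. Indeed, $F$ is strictly triangular in the order of the steps, so $\det(I-F\Delta_p)=1$.

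**Proof of Lemma 1.** Write $f=a/b$ in lowest terms, with $a=\sum_\alpha a_\alpha p^\alpha$ and $b=\sum_\alpha b_\alpha p^\alpha$. Here $\alpha$ runs through the $K$ elements of $\{0,\dots,\bar d\}^k$, and $a_\alpha=b_\alpha=0$ if some $\alpha_i>d_i$. Fix an integer $q>k\bar d$ and put $N=q^{k+2K}$. Until Step 4 we allow complex matrices.

*Step 1: commuting $q$th roots of $a$ and $b$.* Let $\omega$ be a primitive $q$th root of unity. On $\mathbb C^q$, with basis $e_0,\dots,e_{q-1}$, define $Ze_j=\omega^je_j$ and $We_j=e_{j+1\bmod q}$. Then $ZW=\omega WZ$. The matrices

$$
\Gamma_h=Z^{\otimes(h-1)}\otimes W\otimes I^{\otimes(K-h)},\qquad h=1,\dots,K,
$$

satisfy $\Gamma_h^q=I$ and $\Gamma_{h'}\Gamma_h=\omega\Gamma_h\Gamma_{h'}$ for $h<h'$. We relabel them as $\Gamma_\alpha$.

If $Y'Y=\omega YY'$, then $(Y+Y')^q=Y^q+Y'^q$, because the intermediate Gaussian binomial coefficients vanish at $\omega$. By induction,

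$$
\Big(\sum_hY_h\Big)^q=\sum_hY_h^q\qquad\text{if } Y_{h'}Y_h=\omega Y_hY_{h'}\text{ for all }h<h'. \tag{8}
$$

Let $X_i$ act on the $i$th factor of $(\mathbb C^q)^{\otimes k}$ by

$$
e_j\mapsto e_{j+1}\quad(j<q-1),\qquad e_{q-1}\mapsto p_ie_0.
$$

The $X_i$ commute and $X_i^q=p_iI$. Put $X^\alpha=\prod_iX_i^{\alpha_i}$. With any choice of complex roots of the coefficients, define the $N\times N$ polynomial matrices

$$
E_a=\sum_\alpha a_\alpha^{1/q}\,X^\alpha\otimes\Gamma_\alpha\otimes I_{q^K},\qquad
E_b=\sum_\alpha b_\alpha^{1/q}\,X^\alpha\otimes I_{q^K}\otimes\Gamma_\alpha .
$$

They commute, and (8) gives $E_a^q=aI_N$ and $E_b^q=bI_N$. Hence $E_b$ is invertible on $\mathbb P$, and

$$
(E_aE_b^{-1})^q=fI_N. \tag{9}
$$

*Step 2: the roots have small realizations.* Consider a column of $E=\left[\begin{smallmatrix}E_a\\E_b\end{smallmatrix}\right]$. Let $j\in\{0,\dots,q-1\}^k$ be its index in the first $k$ tensor factors, and put $\Lambda(j)=\{i:j_i\ge q-d_i\}$.

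For $\alpha_i\le d_i$, the vector $X_i^{\alpha_i}e_{j_i}$ is $e_{j_i+\alpha_i}$ or $p_ie_{j_i+\alpha_i-q}$, and the second case requires $i\in\Lambda(j)$. So the entries of the column are linear combinations of the monomials $p^\Omega=\prod_{i\in\Omega}p_i$ with $\Omega\subseteq\Lambda(j)$.

Let $\theta$ be the scalar input belonging to this column. Compute $p^\Omega\theta$ for every nonempty $\Omega\subseteq\Lambda(j)$ by multiplying $p^{\Omega\setminus\{i\}}\theta$ by $p_i$, where $i=\max\Omega$. This uses $p_i$ exactly $2^{|\Lambda(j)\cap\{1,\dots,i-1\}|}$ times if $i\in\Lambda(j)$, and not at all otherwise.

For a uniformly chosen column, the events $h\in\Lambda(j)$ are independent and have probabilities $d_h/q$. Summing over all columns, we obtain a loop-free realization of $E$ of size

$$
s_i=N\frac{d_i}{q}\prod_{h<i}\Big(1+\frac{d_h}{q}\Big)\le\frac{Nd_i}{q}\Big(1+\frac{2k\bar d}{q}\Big). \tag{10}
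$$

The inequality uses $\mathrm e^t\le1+2t$ for $0\le t\le1$.

*Step 3: the quotient has the same size.* For an input $\eta\in\mathbb C^N$, the realization of Step 2 reads

$$
z=Fw+G\eta,\quad w=\Delta_pz,\quad E_a(p)\eta=E_a(0)\eta+H_aw,\quad E_b(p)\eta=E_b(0)\eta+H_bw .
$$

Introduce a new input $v$ by substituting $\eta=E_b(0)^{-1}(v-H_bw)$ in the first equation, and take $E_a(0)\eta+H_aw$ as output. For given $v$ and $p\in\mathbb P$, the solutions $(z,w)$ of the new loop correspond bijectively to the solutions $\eta$ of $E_b(p)\eta=v$. There is exactly one such $\eta$. So the loop is well-posed, and its output is $E_a(p)E_b(p)^{-1}v$.

Thus $E_aE_b^{-1}$ has a realization of size $(s_1,\dots,s_k)$. By (9), $q$ copies of it in series realize $fI_N$ with size $(qs_1,\dots,qs_k)$.

*Step 4: real matrices and arbitrary $\rho$.* Replace each complex entry by the real $2\times2$ matrix of multiplication by that entry. Since $p$ and $f(p)$ are real, this gives a real realization of $fI_{2N}$ with block sizes $2qs_i$. Take the direct sum of $\lceil\rho/(2N)\rceil$ copies and discard the surplus inputs and outputs. By (10), $fI_\rho$ has a realization with

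$$
r_i\le d_i(\rho+2N)\Big(1+\frac{2k\bar d}{q}\Big)\le d_i\Big(\rho+\frac{2k\bar d\rho}{q}+6N\Big).
$$

Choose $q=\lceil\rho^\gamma\rceil+k\bar d$. Then $\rho/q\le\rho^{1-\gamma}$ and $N\le(k\bar d+2)^{k+2K}\rho^{1-\gamma}$. Since $d_i\rho^{1-\gamma}\le\bar d(d_i\rho)^{1-\gamma}$, the lemma follows. ∎

The next two lemmas relate the McMillan degrees to the sizes supplied by Lemma 1. The first statement of Lemma 2 is classical.

**Lemma 2.** *Every realization of $S$ has $r_i\ge\delta_i(S)$. If (1) is separated, then $\delta_i(S)=\sum_l\deg_i\psi_l\cdot\operatorname{rank}S_l$.*

**Proof.** The loops of the variables other than $p_i$ can be eliminated over $\mathbb F_i$, since their determinant equals $1$ at the origin. With $\sigma=1/p_i$, this gives $S=D'+H'(\sigma I_{r_i}-F')^{-1}G'$ for matrices over $\mathbb F_i$. There is no pole at $\sigma=\infty$. At a finite point $\sigma_0$, the module in (4) is a subquotient of $(\sigma I-F')^{-1}\mathcal O^{r_i}/\mathcal O^{r_i}$. The length of the latter is the algebraic multiplicity of $\sigma_0$ as an eigenvalue of $F'$. Summing over $\sigma_0$ gives $\delta_i(S)\le r_i$.

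By (4), $\delta_{i,\tau}$ is additive on direct sums. It does not change if we add a matrix without a pole at $\tau$, or multiply by invertible constant matrices. In particular, $\delta_{i,\tau}(\psi_lS_l)=\delta_{i,\tau}(\psi_l)\operatorname{rank}S_l$.

In case (a) of Definition 2, at most one term $\psi_lS_l$ has a pole at any given $\tau$, and the formula follows. In case (b), take full rank factorizations $S_l=U_lV_l$. Then $S-S_0=U\,\mathrm{diag}[\psi_lI_{\operatorname{rank}S_l}]\,V$, where $U=[U_1\ \cdots\ U_L]$ has full column rank and $V=[V_1^T\ \cdots\ V_L^T]^T$ has full row rank. The formula follows again. ∎

**Lemma 3.** *Let $S$ be as in (1), with $\psi$ regular. Then $S=S_0+\sum_{j=1}^{L'}f_jT_j$, where $L'\le L$, the $T_j$ are constant, the $f_j$ are real linear combinations of the $\psi_l$, and*

$$
\deg_if_j\cdot\operatorname{rank}T_j\le L\,\delta_i(S)\qquad\text{for all }i,j.
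$$

**Proof.** Let $\mathcal T=\operatorname{span}\{S_1,\dots,S_L\}$. Choose a basis of $\mathcal T$ successively, taking $T_j$ of least rank in $\mathcal T\setminus\operatorname{span}\{T_1,\dots,T_{j-1}\}$. Expanding the $S_l$ in this basis defines the $f_j$.

Fix $i$ and $j$, and let $\tau\in\mathbb F_i\cup\{\infty\}$ be a pole of $f_j$ of order $t\ge1$. It suffices to prove

$$
t\operatorname{rank}T_j\le L\,\delta_{i,\tau}(S),
$$

since summing over $\tau$ then gives the claim.

In the notation of (4), let $g$ be the number of exponents $e_h\ge t$. Then $gt\le\delta_{i,\tau}(S)$. The module

$$
(S\mathcal O^m+\pi^{1-t}\mathcal O^n)/\pi^{1-t}\mathcal O^n\ \cong\bigoplus_{e_h\ge t}\pi^{-e_h}\mathcal O/\pi^{1-t}\mathcal O
$$

is a sum of $g$ cyclic modules, and it is generated by the columns of $S$. By Nakayama's lemma, some $g$ of these columns generate it.

Let $\mathcal C\subseteq\mathbb R^n$ be the span of the columns of $S_1,\dots,S_L$ in these $g$ positions, so that $\dim\mathcal C\le Lg$. Let $\Pi$ be a real matrix with kernel $\mathcal C$. Then $\Pi$ maps the chosen columns of $S$ to constant vectors. Every column of $S$ is an $\mathcal O$-linear combination of the chosen ones, modulo $\pi^{1-t}\mathcal O^n$. Hence all entries of $\Pi S$ have pole order less than $t$ at $\tau$.

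In the real vector space $\operatorname{span}\{1,\psi_1,\dots,\psi_L\}$, the functions of pole order less than $t$ form a subspace which contains $1$ but not $f_j$. Choose a real linear functional $\lambda$ which vanishes on this subspace and has $\lambda(f_j)=1$. Applying $\lambda$ entrywise gives $\Pi\lambda(S)=\lambda(\Pi S)=0$, so $\operatorname{rank}\lambda(S)\le Lg$.

On the other hand, $\lambda(S)=\sum_h\lambda(f_h)T_h$ lies in $\mathcal T\setminus\operatorname{span}\{T_1,\dots,T_{j-1}\}$. By the choice of $T_j$, we get $\operatorname{rank}T_j\le Lg\le L\delta_{i,\tau}(S)/t$. ∎

**Proof of Theorem 1.**

**Part 1.** At each time, the last two equations of (3) have the unique solution

$$
z=(I-F\Delta_p)^{-1}G\begin{bmatrix}x\\u\end{bmatrix},\qquad w=\Delta_pz .
$$

By (2), the first equation of (3) then becomes (1).

**Part 2.** For an LFT (3), replace each $p_i$ in (2) by $\zeta_i$. This gives a non-commutative series $\widetilde S$ with blocks $\widetilde A,\widetilde B,\widetilde C,\widetilde D$. Eliminating $z$ and $w$ shows that the formal input-output map is

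$$
\widetilde D+\sum_{s\ge1}\widetilde C\,\zeta_0(\widetilde A\zeta_0)^{s-1}\widetilde B .
$$

For $\mathcal N(\Sigma)$, in the coordinates of (5), the series $\widetilde S$ has the same zero blocks as (5), because the three submatrices were realized separately. So the formal map involves only $\widetilde A_{22},\widetilde B_2,\widetilde C_2,\widetilde D$. These are determined by $S_{Y_\Sigma}$ and $\mathfrak r(S_{Y_\Sigma})$, and hence by $Y_\Sigma$. This proves one implication.

For the converse we show that *any two formally equivalent well-posed LFTs have the same scheduled map*. A word with exactly $s$ letters $\zeta_0$ splits uniquely into $s+1$ words in $\zeta_1,\dots,\zeta_k$. Evaluate these words at small vectors $p^s,\dots,p^0$, respectively, and sum against the coefficients of the formal map. The sum converges absolutely. It equals $D(p^0)$ for $s=0$, and the product in (F1) for $s\ge1$. These rational functions therefore agree for the two LFTs near the origin, and hence on $\mathbb P^{s+1}$. Now apply (F1).

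**Part 3.** Let $\Sigma$ be minimal, and consider any well-posed LFT with scheduled map $Y_\Sigma$ and sizes $r_0,r$. Apply (5) to the FALPV obtained from this LFT. After a constant change of state coordinates, its system matrix contains $S_{Y_\Sigma}$ as a submatrix. Therefore

$$
r_0\ge n_x,\quad\text{and } S_{Y_\Sigma}\text{ has a realization of size } r. \tag{$*$}
$$

By the choice of $\mathfrak r$, we get $r_0+|r|\ge\dim\mathcal N(\Sigma)$. So $\mathcal N(\Sigma)$ is globally minimal.

Next, suppose that $\mathcal N(\Sigma)$ is not formally minimal. By (F4), we obtain a smaller formally equivalent LFT by restricting to a graded invariant subspace or passing to the quotient by one. The scheduling part of this subspace is invariant under $F$ and $\Delta_p$. So the new determinant $\det(I-F\Delta_p)$ is a factor of the old one, and the smaller LFT is well-posed. By the proof of Part 2 it has the same scheduled map. Hence global minimality implies formal minimality.

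Finally, suppose that $\Sigma$ is not minimal, and let $\Sigma'$ be the equivalent minimal model from (F2). By Part 2, $\mathcal N(\Sigma')$ is formally equivalent to $\mathcal N(\Sigma)$. It has fewer states and, by construction, no more scheduling channels. So $\mathcal N(\Sigma)$ is not formally minimal. This closes the cycle of implications.

**Part 4.** For minimal $\Sigma$, the matrices $S$ and $S_{Y_\Sigma}$ differ by a constant change of coordinates. The lower bounds thus follow from $(*)$ and Lemma 2.

For the upper bounds, put the $\psi_l$ over a common denominator. This gives an integer $\bar d\ge1$ which bounds all partial degrees of all their linear combinations. Let $c_0$ and $\gamma$ be as in Lemma 1.

Write $S=S_0+\sum_jf_jT_j$, using (1) if $\Sigma$ is separated and Lemma 3 otherwise. Put $\rho_j=\operatorname{rank}T_j$ and $m_{ij}=\rho_j\deg_if_j$. Full rank factorizations $T_j=U_jV_j$ give $S=S_0+\sum_jU_j(f_jI_{\rho_j})V_j$. By Lemma 1, $S$ has a realization with

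$$
r_i\le\sum_j\big(m_{ij}+c_0m_{ij}^{1-\gamma}\big).
$$

In the separated case, $\sum_jm_{ij}=\delta_i$ by Lemma 2. Otherwise, $m_{ij}\le L\delta_i$ by Lemma 3. There are at most $L$ terms, so in both cases $r_i\le\kappa\delta_i+c_0L^2\delta_i^{1-\gamma}$. Together with Part 3, this proves (6). ∎

**Proof of Theorem 2.** The construction of [1] starts from a reachable and observable realization $(F,G,H)$ of $\psi$, of total size $\nu$, say. The scheduling part of $\mathcal M(\Sigma)$ is a formally minimal realization of $S_1$ times the formal series of $(F,G,H)$.

Let $S_1=UV$ be a full rank factorization. The triple $(F\otimes I_\rho,\,G\otimes V,\,H\otimes U)$ realizes this series. In each block, its reachable subspace is the tensor product of that of $(F,G,H)$ with $\mathbb R^\rho$. So it is reachable, and by duality it is observable. By (F4), for every scalar recognizable $\psi$,

$$
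\dim\mathcal M(\Sigma)=n_x+\nu\rho. \tag{11}
$$

For given block sizes, the $2^k-1$ nonconstant multi-affine Taylor coefficients of (2) are polynomials in the $\nu^2+2\nu$ entries of $F,G,H$. If $\nu^2+2\nu<2^k-1$, the image of this polynomial map is a null set. Remove these finitely many null sets, and also the polynomials which do not depend on all variables. Every remaining $\psi$ has $\nu\ge2^{k/2}-1$ and $\deg_i\psi=1$ for all $i$. Now (11) and (7) give the two displayed estimates.

For the last statement, introduce auxiliary variables $t_0,\dots,t_k$. Let $\Phi$ be the form of degree $k$ with $\Phi(1,p)=\psi(p)$, and put

$$
\partial=\frac{\partial}{\partial t_0}+\sum_{i=1}^kp_i\frac{\partial}{\partial t_i}.
$$

The $k$-fold commutator of $\partial$ with multiplication by $\Phi$ is multiplication by $\partial^k\Phi=k!\,\psi(p)$. Thus, for every polynomial $u$ in $t_0,\dots,t_k$,

$$
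k!\,\psi(p)\,u=\sum_{j=0}^k(-1)^j\binom kj\,\partial^{k-j}(\Phi\,\partial^ju). \tag{12}
$$

Let $u$ range over the forms of degree $k^2$. Their space has dimension $N=\binom{k^2+k}{k}\le(\mathrm e(k+1))^k$. Starting from $u_0=u$ and $v_0=\Phi u$, compute

$$
u_j=\partial u_{j-1},\qquad v_j=\partial v_{j-1}+(-1)^j\binom kj\Phi u_j,\qquad j=1,\dots,k.
$$

By (12), $v_k=k!\,\psi(p)u$. On coefficient vectors, multiplication by $\Phi$ and the partial derivatives are constant linear maps. So each application of $\partial$ needs at most one multiplication by $p_i$ per coefficient of its argument.

Each $u_j$ has at most $N$ coefficients. Each $v_j$ has at most

$$
\binom{k^2+2k}{k}=N\prod_{h=1}^k\Big(1+\frac{k}{k^2+h}\Big)\le3N
$$

coefficients. Hence $\psi I_N$ has a loop-free realization with $r_i\le4kN$. For $\rho\ge N$, taking $\lceil\rho/N\rceil\le2\rho/N$ copies realizes $\psi I_\rho$, and therefore $S$, with $|r|\le8k^2\rho$. Global minimality of $\mathcal N(\Sigma)$ completes the proof. ∎

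## V. Conclusions

For every regular rational nonlinearity, and in both time domains, FALPV models can be transformed into LFTs so that input-output equivalence is preserved and minimal models become globally minimal LFTs. For separated minimal models with fixed $\psi$, the McMillan degrees give the optimal size of the uncertainty block up to lower-order terms. Two questions remain open. One is whether the error term in Lemma 1 can be made bounded. The other is the best factor $\kappa$ for models which are not separated, whose order lies between $L/\log L$ and $L^2$.
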